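\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\erfc}{erfc}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cX}{{\mathcal X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
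\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\theenumi}{\alph{enumi}}

\title[Common null-controls along an exhaustion]{Common null-controls for the heat equation along an exhaustion by cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Null-controls for the heat equation on $\R^d$ can be obtained as weak limits of null-controls on growing Dirichlet cubes. We ask
whether a single control can serve on all these cubes. For a thick control set and a sequence of side lengths with sufficiently
large gaps, it can if the initial datum decays like $\exp(-\mu\abs{x}^{4/3})$ with large $\mu$. If the control set contains balls
equidistributed along every coordinate hyperplane, one control works for the whole continuum of large cubes, and decay like
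$\exp(-\mu\abs{x})$ with large $\mu$ suffices. Lattices of balls show that both exponents are optimal. For compactly supported data
the controls decay doubly exponentially, and in general this order cannot be improved.
\end{abstract}

\maketitle

\section{Introduction}

Let $S\subset\R^d$ be measurable and $T>0$. For $0<L\le\infty$ put $\Lambda_L:=(-L/2,L/2)^d$, and let $\Delta_L$ be the Dirichlet
Laplacian on $\Lambda_L$. Functions are extended by zero where necessary, and $\norm{\cdot}_E$ is the $L^2$-norm over a set $E$.

Given $u_0\in L^2(\R^d)$ and $f\in L^2((0,T)\times S)$, we have for each $L$ the Cauchy problem
\begin{equation}\label{eq:heat}
 \partial_t u(t)-\Delta_L u(t)=f(t)|_{\Lambda_L}\quad\text{ for }\quad 0<t<T,\quad u(0)=u_0|_{\Lambda_L}.
\end{equation}
Write $P_L(t):=\chi_{\Lambda_L}\ee^{t\Delta_L}\chi_{\Lambda_L}$. We say that $f$ is a \emph{null-control for $u_0$ on $\Lambda_L$}
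if the mild solution of~\eqref{eq:heat} vanishes at time $T$, that is, if
\begin{equation}\label{eq:null}
 P_L(T)u_0+\int_0^T P_L(T-t)f(t)\,\dd t=0.
\end{equation}

The set $S$ is called \emph{$(\gamma,a)$-thick}, where $\gamma,a>0$, if $\abs{S\cap(x+\Lambda_a)}\ge\gamma a^d$ for all $x\in\R^d$.
By~\cite{EV,WWZZ}, every datum has a null-control on $\Lambda_\infty=\R^d$ if and only if $S$ is thick, and then the control cost on
large cubes is bounded uniformly in $L$, see~\cite{EV,NTTV}. Seelmann and Veseli\'c showed how to pass from the cubes to the whole
space~\cite[Theorem~1.1]{SV}: if $L_n\nearrow\infty$ and $f_n\in L^2((0,T)\times(S\cap\Lambda_{L_n}))$ is a null-control for $u_0$ on
$\Lambda_{L_n}$, then a weak limit of $(f_n)_n$ is a null-control for $u_0$ on $\R^d$.

In that procedure the control is computed anew whenever the boundary moves. We ask whether this is necessary: \emph{can the sequence
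$(f_n)_n$ consist of the restrictions of one function?} For a set $\cL\subset(0,\infty)$ of side lengths, we call $f$ a \emph{common
null-control for $u_0$ along $\cL$} if~\eqref{eq:null} holds for all $L\in\cL$. Such a control can be applied without knowing which
of the cubes is the actual domain. The theorem just quoted has the following consequence:
\begin{equation}\label{eq:SV}
 \text{a common null-control along an unbounded set is a null-control on }\R^d.
\end{equation}

\subsection{The main results}
The answer depends on the decay of the datum, which we measure in the Hilbert spaces
\begin{equation*}
 \cH_{\alpha,\mu}:=\{u_0\mid \ee^{\mu\abs{x}^\alpha}u_0\in L^2(\R^d)\},\qquad \alpha,\mu>0.
\end{equation*}

\begin{hypothesis}\label{hyp}
 The set $S$ is $(\gamma,a)$-thick, and one of the following holds.
 \begin{itemize}
  \item[(A)] $\cL=\{L_n\mid n\in\N\}$ with $L_1\ge a$ and $L_{n+1}-L_n\ge2a$ for all $n$. In this case set $\alpha:=4/3$.
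  \item[(B)] $\cL=[a,\infty)$, $d\ge2$, and there is $\delta>0$ such that for all $x\in\R^d$ and $i\in\{1,\dots,d\}$ some point $p$
        with $p_i=x_i$ satisfies $B(p,\delta)\subset S\cap(x+\Lambda_a)$. In this case set $\alpha:=1$.
 \end{itemize}
\end{hypothesis}

\begin{theorem}\label{thm:main}
 Assume Hypothesis~\ref{hyp}. There are $C,c>0$, depending only on $d,\gamma,a$ and, in case \textup{(B)}, on $\delta$, such that the
 following holds for $0<T\le1$.
 \begin{enumerate}
  \item Let $\ell\ge1$. Every $u_0\in L^2(\Lambda_\ell)$ has a common null-control $f$ along $\cL$ which depends linearly on $u_0$
        and satisfies $\norm{f}\le\exp(C\ell^\alpha/T)\norm{u_0}$ and
        \begin{equation*}
         \norm{f}_{(0,T)\times(S\setminus\Lambda_{\ell+r})}\le\exp\bigl(C\ell^\alpha/T-\ee^{cr}\bigr)\norm{u_0}
         \quad\text{ for all }\quad r\ge0.
        \end{equation*}
  \item For $\mu\ge C/T$ there is a bounded linear operator $\cH_{\alpha,\mu}\to L^2((0,T)\times S)$ which maps each datum to a
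        common null-control along $\cL$.
 \end{enumerate}
\end{theorem}

For $T>1$ one extends the control for time $1$ by zero. In the terminology of~\cite{SV}, part~(b) provides one feedback operator for
all the cubes and for $\R^d$. Neither of the two exponents $\alpha$ can be lowered.

\begin{theorem}\label{thm:sharp}
 Let $T,\delta>0$, and let $\cL$ be unbounded. Suppose that one of the following holds for arbitrarily large $L\in\cL$.
 \begin{enumerate}
  \item $\dist(S,\partial\Lambda_L)\ge\delta$. In this case set $\alpha:=4/3$.
  \item $d\ge2$, and $S\cap B(x_L,\delta)=\emptyset$ for some $x_L=(L/2,x_L')$ with $\abs{x_L'}_\infty\le L/4$. In this case set
        $\alpha:=1$.
 \end{enumerate}
 Then there is $c=c(d,\delta)>0$ such that for $\mu\le c/T$ the data having a common null-control along $\cL$ form a meagre subset
 of $\cH_{\alpha,\mu}$.
\end{theorem}

The last theorem shows that the doubly exponential order of decay is in general the best possible, and that a continuum of cubes
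cannot be handled by thickness alone.

\begin{theorem}\label{thm:obstruction}
 Let $\Omega\subset\R^d\setminus S$ be open and connected, and suppose that it contains a half-infinite cylinder of radius $\delta$.
 Let $u_0\in L^2(\Lambda_\ell)$, $\ell<\infty$, with $\norm{u_0}_\Omega\neq0$, and let $T>0$.
 \begin{enumerate}
  \item There is $C=C(d,\delta)$ such that no null-control for $u_0$ on $\R^d$ satisfies
        $\norm{f}_{(0,T)\times(S\setminus\Lambda_r)}=O(\exp(-\ee^{Cr}))$ as $r\to\infty$.
  \item If $\ell\le L'<L''<\infty$ and $S\cap(\Lambda_{L''}\setminus\Lambda_{L'})=\emptyset$, then $u_0$ has no common null-control
        along any infinite subset of $[L',L'']$.
 \end{enumerate}
\end{theorem}

\begin{remark}
 We are not aware of earlier work on common null-controls for the domains of an exhaustion. The uniform bounds in~\cite{EV,NTTV},
 and their semilinear counterpart in~\cite{WZ}, concern controls that depend on the domain. Closest to our question are the
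 simultaneous control of the Dirichlet and the Neumann heat equation on one domain by Burq and Moyano~\cite{BM}, and the controls of
 Ervedoza, Lissy, and Privat~\cite{ELP}, which desensitize a quadratic functional of the solution to first-order variations of the
 domain. Theorem~\ref{thm:obstruction}\,(a) quantifies the known lack of compactly supported null-controls, cf.~\cite{MZ,ESS}.

 The proof of Theorem~\ref{thm:main} uses propagation of smallness for analytic functions and a telescoping argument, as
 in~\cite{AEWZ,Mi}. The new difficulty is that the adjoint state is a \emph{sum} of solutions on different cubes. It solves the heat
 equation only up to unknown sources on the interfaces $\partial\Lambda_L$, and these have to be estimated from the sum itself.
\end{remark}

Section~\ref{sec:applications} applies the theorems to concrete control sets. Section~\ref{sec:flux} studies the boundary flux of a
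solution on a single cube, and Section~\ref{sec:observability} uses this to prove Theorem~\ref{thm:main}. The two negative results
are proved in Section~\ref{sec:lower}. Appendix~\ref{sec:analytic} contains the facts on analytic functions that we need.

\section{Applications}\label{sec:applications}

\subsection{Stationary approximation on thick sets}
Every sequence tending to infinity has a subsequence as in Hypothesis~\ref{hyp}\,(A). Theorem~\ref{thm:main}\,(a) and~\eqref{eq:SV}
therefore give the following form of~\cite[Corollary~2.2]{SV} for compactly supported data.

\begin{corollary}
 Let $S$ be thick, $T>0$, and $L_n\nearrow\infty$. There are $c>0$ and a subsequence $(L_{n_k})_k$ such that every compactly
 supported $u_0\in L^2(\R^d)$ has a null-control $f$ on $\R^d$ with the following properties. Each restriction $f_k$ of $f$ to
 $\Lambda_{L_{n_k}}$ is a null-control for $u_0$ on this cube, and $\norm{f-f_k}=O(\exp(-\exp(cL_{n_k})))$.
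\end{corollary}

We do not claim that these controls have minimal norm, so the corollary says nothing about the conjecture
in~\cite[Remark~1.2]{SV}.

\subsection{Straight and rotated lattices of balls}
Let $d\ge2$ and $0<\delta<1/2$. For an orthogonal matrix $O$ put $S_O:=\bigcup_{p\in O\Z^d}B(p,\delta)$. We call $O$ \emph{generic}
if each of the $d$ coordinate projections of $O\Z^d$ is dense in $\R$. Almost every $O$ is generic.

\begin{corollary}
 Let $0<T\le1$, and consider one of the following situations.
 \begin{enumerate}
  \item $S=S_{\mathrm{Id}}$, $\cL=\{1,3,5,\dots\}$, and $\alpha=4/3$.
  \item $S=S_O$ with generic $O$, $\cL=[a,\infty)$ with $a=a(O,\delta)$ large enough, and $\alpha=1$.
 \end{enumerate}
 There are $C,c>0$, independent of $T$, such that all data in $\cH_{\alpha,\mu}$ have a common null-control along $\cL$ if
 $\mu\ge C/T$, but not if $\mu\le c/T$.

 For $S=S_{\mathrm{Id}}$, a compactly supported datum which does not vanish outside $S$ has no common null-control along any
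 half-line.
\end{corollary}

\begin{proof}
 The set $S_{\mathrm{Id}}$ is thick with $a=1$ and has distance $1/2-\delta$ from $\partial\Lambda_L$ for odd $L$. So
 Theorems~\ref{thm:main} and~\ref{thm:sharp} apply in~(a).

 In~(b), choose a finite set $F\subset O\Z^d$ each of whose coordinate projections is $\delta/2$-dense in $[-\sqrt d,\sqrt d]$. Given
 $x$ and $i$, add a suitable element of $F$ to the lattice point nearest to $x$. This gives a lattice point $p$ at bounded distance
 from $x$ with $\abs{p_i-x_i}\le\delta/2$. Hence Hypothesis~\ref{hyp}\,(B) holds with radius $\delta/2$. The complement of $S_O$
 contains a lattice of balls, so Theorem~\ref{thm:sharp}\,(b) applies as well.

 The last claim is Theorem~\ref{thm:obstruction}\,(b) with $\Omega=\R^d\setminus\overline S$, $L'=2n+2\delta$, and
 $L''=2n+2-2\delta$ for large $n\in\N$.
\end{proof}

\section{Boundary flux on a single cube}\label{sec:flux}

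Write $y=(y_1,y')$ and $D:=(0,1)^{d-1}$; for $d=1$ the variable $y'$ is absent. An \emph{elementary solution} is a finite sum
\begin{equation*}
 \psi(\theta,y)=\sum_{k\in\N^d}c_k\,\ee^{-\pi^2\abs{k}^2\theta}\prod_{i=1}^d\sin(\pi k_iy_i),
\end{equation*}
and its \emph{flux} is $j(\theta,y'):=\partial_{y_1}\psi(\theta,0,y')$. Both functions are entire. In this section
$\norm{\psi(\theta)}$ is the norm in $L^2((0,1)^d)$. The flux will be accessible only through the weak norms
\begin{equation}\label{eq:weak}
 [F]_I:=\sup\Bigl\{\abs[\Big]{\int_I F\Theta}\Bigm|\Theta\in C_c^\infty(I),\ \norm{\Theta}_{C^2}\le1\Bigr\},
\end{equation}
where $I$ is an open set.

\begin{proposition}\label{prop:flux}
 For $b\ge1$ there is $C=C(d,b)$ with the following property. Let $\psi$ be an elementary solution, $\theta,\eps\in(0,1]$, and
 $J:=[j]_{(0,\theta)\times D}$. Let $w'\in\CC^{d-1}$ with $\abs{\Im w'}\le b\eps$. Then:
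 \begin{enumerate}
  \item $\abs{j(\zeta,w')}\le C\theta^{-C}\ee^{C(\omega+\eps)/\theta}J$ if $0<\omega\le1/2$, $\zeta\in\CC$, and
        $\abs{\zeta-\theta}\le\omega^2\theta/16$;
  \item $\abs{\psi(\theta,w_1,w')}\le C\theta^{-C}\ee^{C\eps^{2/3}/\theta}J$ if $w_1\in\CC$ and $\abs{w_1}\le b\eps$.
 \end{enumerate}
\end{proposition}

Part~(b) is in the spirit of Nguyen's result~\cite{Ng} that fast controls are cheap for data located near the control region.

\begin{proof}
 We start with two elementary estimates. The Cauchy--Schwarz inequality, applied to the series for $j$, gives for $s\ge0$ and
 $0<h\le1$
 \begin{equation}\label{eq:trivial}
  \abs{j(\zeta,z')}\le\ee^{C/h}\norm{\psi(s)}\quad\text{ if }\quad\Re\zeta\ge s+h,\ \abs{\Im z'}\le b',
 \end{equation}
 where $b'$ is arbitrary and $C=C(d,b')$. Next, we use the expansion familiar from the flatness method~\cite{MRR},
 \begin{equation*}
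  \psi(t,w)=\sum_{n\ge0}\frac{w_1^{2n+1}}{(2n+1)!}(\partial_t-\Delta')^nj(t,w').
 \end{equation*}
 Let $r,\sigma>0$, and let $B$ be the supremum of $\abs{j(\zeta,z')}$ over $\abs{\zeta-t}\le r$,
 $\abs{z'-w'}_\infty\le\sqrt{2d}\,\sigma$. Cauchy's estimates give
 $\abs{\partial_t^i(\Delta')^kj(t,w')}\le B\,i!\,r^{-i}(2k)!\,(2\sigma^2)^{-k}$. Since $(2i+2k)!\ge\binom{i+k}{i}\,i!^2\,(2k)!$, we
 obtain
 \begin{equation}\label{eq:sideways}
  \abs{\psi(t,w)}\le2\sigma\,\ee^{\sigma^2/r}B\quad\text{ for }\quad\abs{w_1}\le\sigma.
 \end{equation}

 \emph{Step 1: a global bound.} Let $0\le s<t\le\theta$ and $h=(t-s)/4$. We apply~\eqref{eq:hoelder} to $j$ on the box
 $(t-h,t)\times D$, with $\varrho_1=4$ and with the other $\varrho_i$ so large that the spatial part of $E^{1/2}$ contains all
 polydiscs of radius $\sqrt{2d}$ centred in $D$. By~\eqref{eq:discs} and~\eqref{eq:trivial}, we have
 $\abs{j}\le\ee^{C/h}\norm{\psi(s)}$ on $E^1$. Now~\eqref{eq:sideways} with $\sigma=1$ and $r=h/16$ yields
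 \begin{equation*}
  \norm{\psi(t)}\le\ee^{C/(t-s)}J^{1/4}\norm{\psi(s)}^{3/4}.
 \end{equation*}
 We iterate this along $t_i=\theta/(4i+4)$, $i\ge0$. The norms $\norm{\psi(t_i)}$ are bounded and $\sum_i(3/4)^i(i+2)^2<\infty$, so
 $\norm{\psi(\theta/4)}\le\ee^{C/\theta}J$. By~\eqref{eq:trivial},
 \begin{equation}\label{eq:global}
  \abs{j(\zeta,z')}\le\ee^{C_0/\theta}J\quad\text{ if }\quad\Re\zeta\ge\theta/2,\ \abs{\Im z'}\le b+d,
 \end{equation}
 with some $C_0=C_0(d,b)\ge1$.

 \emph{Step 2: proof of \textup{(a)}.} Apply~\eqref{eq:poly} on $(3\theta/4,\theta)\times D$ with all $\varrho_i=4$ and
 $n=C_0/\theta$. In view of~\eqref{eq:discs} and~\eqref{eq:global}, this gives
 \begin{equation*}
  \abs{j(\zeta,y')}\le C\theta^{-C}\ee^{C_0\omega/\theta}J\quad\text{ for }\quad\abs{\zeta-\theta}\le\omega^2\theta/16,\
  y'\in\overline D.
 \end{equation*}
 As $j$ is odd and $2$-periodic in each spatial variable, the same holds for all real $y'$. The function
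 $\xi\mapsto j(\zeta,\Re w'+\xi\eps^{-1}\Im w')$ thus obeys this bound on the real axis, and it obeys~\eqref{eq:global} on the strip
 $0\le\Im\xi\le1$. The three lines theorem at $\xi=\ii\eps$ proves~(a).

 \emph{Step 3: proof of \textup{(b)}.} Combine~\eqref{eq:sideways} for $t=\theta$, $\sigma=b\eps$, and $r=\omega^2\theta/16$ with
 part~(a) for a larger value of $b$. The resulting exponent is $C(\eps^2\omega^{-2}+\omega+\eps)/\theta$, and we choose
 $\omega=\eps^{2/3}/2$.
\end{proof}

\section{Observability for sums of solutions and proof of Theorem~\ref{thm:main}}\label{sec:observability}

In this section we assume Hypothesis~\ref{hyp}. Constants $C,c$ may change from line to line and depend only on the parameters
named in Theorem~\ref{thm:main}. We may take $a=1$, since rescaling, and shortening the rescaled control time to at most $1$, only
changes the constants in the theorem.

Let $e:=(1/2,\dots,1/2)$. We denote by $\cX$ the space of all finite sums
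\begin{equation*}
 \Phi=\sum_{M\in\cL}\chi_{\Lambda_M}\phi_M,\qquad\phi_M(t,x)=\psi_M(t/M^2,\,x/M+e),
\end{equation*}
where $\psi_M$ is an elementary solution with flux $j_M$. This space is invariant under translations in time. By Green's formula,
the distribution $\nu:=(\partial_t-\Delta)\Phi$ acts on $W\in C_c^\infty(\R^d)$ as
$\langle\nu(t),W\rangle=\sum_M\int_{\partial\Lambda_M}W\partial_n\phi_M$, with $\partial_n$ the outward normal derivative.

The hypotheses are invariant under the symmetries of the cube, so it suffices to discuss the faces $x_1=-M/2$. The map
$X(M,y'):=M((0,y')-e)$, $M>0$, $y'\in D$, is a diffeomorphism onto the open pyramid swept out by these faces. Their contribution to
$\langle\nu(t),W\rangle$ is
\begin{equation}\label{eq:source}
 -\int_D\sum_{M\in\cL}M^{d-2}\,W(X(M,y'))\,j_M(t/M^2,y')\,\dd y'.
\end{equation}
For a function $h$ of the side length, put $j^h:=\sum_Mh(M)j_M$. This is the flux of the elementary solution $\sum_Mh(M)\psi_M$.

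\begin{lemma}\label{lem:recover}
 Let $\Phi\in\cX$ and $0<t\le1$.
 \begin{enumerate}
  \item Let $m\ge1$, let $h\in C^\infty(\R)$ be supported in $[1/2,m]$, and let $U\subset D$ be open. Then
        $[j^h]_{(0,t/m^2)\times U}\le C\norm{h}_{H^2}\norm{\Phi}_{(0,t)\times X(\supp h\times U)}$.
  \item In case \textup{(A)}, every $m\in\cL$ satisfies $[j_m]_{(0,t/m^2)\times D}\le C\norm{\Phi}_{(0,t)\times\Lambda_{m+1}}$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 For $\Theta\in C_c^\infty((0,t/m^2)\times U)$ define
 \begin{equation*}
  W(s,X(M,y')):=M^{-d}h(M)\Theta(s/M^2,y'),
 \end{equation*}
 and $W:=0$ outside the pyramid. This is a test function supported in $(0,t)\times X(\supp h\times U)$. By~\eqref{eq:source},
 \begin{equation*}
  \iint j^h\Theta=-\int_0^t\langle\nu(s),W(s)\rangle\,\dd s=\iint\Phi\,(\partial_s+\Delta)W.
 \end{equation*}
 On the support of $W$, the first and second derivatives of $M$, $y'$, and $s/M^2$ with respect to $(s,x)$ are bounded, and the
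 Jacobian of $X$ is $M^{d-1}/2$. Hence $\norm{(\partial_s+\Delta)W}\le C\norm{h}_{H^2}\norm{\Theta}_{C^2}$, which proves~(a).

 For~(b), let $h$ be the translate of a fixed bump function with $h(m)=1$ and support in $[m-1/2,m+1/2]$, and replace
 $\Theta(s/M^2,y')$ by $\Theta(s/m^2,y')$ in the definition of $W$. Only $M=m$ contributes to~\eqref{eq:source}, and the same
 computation applies.
\end{proof}

We can now prove the key estimate. It is important that the margin $R$ does not depend on $\ell$.

\begin{proposition}\label{prop:key}
 Let $R:=30d$. There is $K\ge1$ such that the following holds for all $\Phi\in\cX$, $\ell\ge1$, $0<\tau\le1$, and
 $N\ge\ell^\alpha/\tau$. With
 \begin{equation*}
  \cN:=\norm{\Phi}_{(0,\tau)\times\Lambda_{\ell+R}}\quad\text{ and }\quad\cO:=\norm{\Phi}_{(0,\tau)\times(S\cap\Lambda_{\ell+R})},
 \end{equation*}
 one has
 \begin{align}
  \norm{\Phi(\tau)}_{\Lambda_\ell}&\le\ee^{KN}\cN,\label{eq:key1}\\
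  \norm{\Phi(\tau)}_{\Lambda_\ell}&\le\ee^{KN}\bigl(\norm{\Phi(\tau)}_{S\cap\Lambda_{\ell+R}}+\cO\bigr)+\ee^{-N}\cN.\label{eq:key2}
 \end{align}
\end{proposition}

\begin{proof}
 Powers of $\ell/\tau$ are absorbed into $\ee^{CN}$ without comment. For fixed $C$ and $\lambda\in(0,1)$, Young's inequality gives
 $K$ such that
 \begin{equation}\label{eq:young}
  \ee^{CN}Z^\lambda\cN^{1-\lambda}\le\ee^{KN}Z+\tfrac13\ee^{-N}\cN\quad\text{ for all }\quad Z\ge0.
 \end{equation}

 \emph{Case \textup{(A)}.} Let $M\in\cL$ with $M\le\ell+R-1$, and let $\tau/2\le t\le\tau$. Lemma~\ref{lem:recover}\,(b) and
 Proposition~\ref{prop:flux}\,(b) with $\theta=t/M^2$ and $\eps=1/M$, used for each face, show that
 \begin{equation}\label{eq:collar}
  \abs{\phi_M(t,z)}\le\ee^{CN}\cN\quad\text{ for }\quad z\in\CC^d\ \text{ with }\ \dist(z,\partial\Lambda_M)\le24d.
 \end{equation}
 Here we have used $\eps^{2/3}/\theta=M^{4/3}/t\le CN$.

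 The cube $\Lambda_{L_1}$ and each shell $\Lambda_{L_{n+1}}\setminus\overline{\Lambda_{L_n}}$ is a union of at most $2d$ open boxes
 with all sides at least $1$. Up to a null set, we can therefore cover $\Lambda_\ell$ by at most $C\ell^d$ cubes
 $Q=x+\Lambda_1\subset\Lambda_{\ell+2}$ that meet no interface $\partial\Lambda_M$, $M\in\cL$.

 Fix such a cube, and let $\cM$ consist of those $M\in\cL$ for which $\partial\Lambda_M$ meets $B(x,12d)$. There are at most $C$ of
 them. The function $G:=\Phi-\sum_{M\in\cM}\chi_{\Lambda_M}\phi_M$ solves the heat equation on this ball. By~\eqref{eq:collar} and
 Lemma~\ref{lem:classical}\,(b), $G(\tau)$ extends holomorphically to $\abs{z-x}\le3d$ with the bound $\ee^{CN}\cN$. On $Q$, the
 function $\Phi(\tau)$ is the sum of $G(\tau)$ and some of the $\phi_M(\tau)$, $M\in\cM$. So $\Phi(\tau)|_Q$ has such an extension
 too, which proves~\eqref{eq:key1}. Moreover, Lemma~\ref{lem:classical}\,(a) gives
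 $\norm{\Phi(\tau)}_Q\le\ee^{CN}\norm{\Phi(\tau)}_{S\cap Q}^\lambda\cN^{1-\lambda}$. Summing over $Q$ and using~\eqref{eq:young}, we
 obtain~\eqref{eq:key2}.

 \emph{Case \textup{(B)}, Step 1: the source is small.} Put $\ell':=\ell+R-2$ and $\cE:=\cO^{1/4}\cN^{3/4}\le\cN$. We claim that
 \begin{equation}\label{eq:nu}
  \abs{\langle\nu(t),W\rangle}+\abs{\langle\partial_t\nu(t),W\rangle}\le\ee^{CN}\cE\norm{W}_{H^2}
 \end{equation}
 for $\tau/2\le t\le\tau$ and $W\in C_c^\infty(\Lambda_{\ell'})$.

 Fix such $t$, a point $y'\in D$, and $m\in[1,\ell'+1]$. Set $\theta:=t/m^2$ and $r:=\theta/(64m^2)$. Let $h$ be smooth with support
 in $[m-\eta,m]$, where $\eta=c/\ell$ with small $c$. Lemma~\ref{lem:recover}\,(a) and Proposition~\ref{prop:flux}\,(a) with
 $\eps=2\omega=1/m$ give, for any fixed $b$,
 \begin{equation}\label{eq:apriori}
  \abs{j^h(\zeta,w')}\le\ee^{CN}\cN\norm{h}_{H^2}\quad\text{ for }\quad\abs{\zeta-\theta}\le r,\ \abs{\Im w'}\le b/m.
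 \end{equation}
 This time we have used $\eps/\theta=m/t\le CN$.

 The point $X(m,y')$ lies in a $(d-1)$-dimensional unit cube contained in the face of $\Lambda_m$. Hypothesis~\ref{hyp}\,(B) thus
 provides $y_*'$ with $\abs{y_*'-y'}_\infty\le1/m$ such that the ball $B(X(m,y_*'),\delta)$ lies in $S$ and its intersection with
 $\{x_1=-m/2\}$ lies in that face. Let $U\subset D$ be the open cube of side $\delta/(dm)$ centred at $y_*'$. For small $c$, the set
 $X([m-\eta,m]\times U)$ is contained in the ball. Hence $[j^h]_{(0,\theta)\times U}\le C\cO\norm{h}_{H^2}$ by
 Lemma~\ref{lem:recover}\,(a).

 Now apply~\eqref{eq:hoelder} on $(\theta-r/2,\theta)\times U$ with $\varrho_1=4$ and $\varrho_i=(4d/\delta)^2$ for $i\ge2$. Then
 $y'$ belongs to the spatial part of $E^{1/2}$, and~\eqref{eq:apriori} holds on $E^1$ for a suitable $b=b(d,\delta)$.
 With~\eqref{eq:discs} we find
 \begin{equation}\label{eq:frozen}
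  \abs{j^h(\zeta,y')}\le\ee^{CN}\cE\norm{h}_{H^2}\quad\text{ for }\quad\abs{\zeta-\theta}\le r/32.
 \end{equation}

 In~\eqref{eq:source} the time argument depends on $M$. To deal with this, note that $\abs{t/M^2-\theta}\le r/64$ for
 $M\in[m-\eta,m]$ if $c$ is small. By Cauchy's formula,
 \begin{equation*}
  \sum_Mh(M)j_M(t/M^2,y')=\frac1{2\pi\ii}\oint_{\abs{\zeta-\theta}=r/32}j^{h_\zeta}(\zeta,y')\,\dd\zeta,\qquad
  h_\zeta(M):=\frac{h(M)}{\zeta-t/M^2}.
 \end{equation*}
 The $t$-derivative of the left-hand side has the same representation with $h(M)M^{-2}(\zeta-t/M^2)^{-2}$ in place of $h_\zeta$.
 Both functions have $H^2$-norm at most $C(\ell/\tau)^C\norm{h}_{H^2}$. So~\eqref{eq:frozen} implies
 \begin{equation*}
  \abs[\Big]{\partial_t^i\sum_Mh(M)j_M(t/M^2,y')}\le\ee^{CN}\cE\norm{h}_{H^2(1/2,\infty)},\qquad i=0,1.
 \end{equation*}
 By a partition of unity on the scale $\eta$, this extends to all smooth $h$ on $[1/2,\infty)$ that vanish for $M\ge\ell'$. We
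 insert $h(M)=M^{d-2}W(X(M,y'))$ and integrate over $y'$. As $X$ is linear in $M$, we have
 $\int_D\norm{h}_{H^2(1/2,\infty)}^2\,\dd y'\le C\ell^C\norm{W}_{H^2}^2$. In view of~\eqref{eq:source}, summation over the $2d$
 families of faces proves~\eqref{eq:nu}.

 \emph{Case \textup{(B)}, Step 2: removal of the source.} Choose $\varphi\in C_c^\infty(\Lambda_{\ell'})$ with $\varphi=1$ on
 $\Lambda_{\ell'-1}$ and $\norm{\varphi}_{C^2}\le C$. By~\eqref{eq:nu}, the function $g(t):=(1-\Delta)^{-1}\varphi\nu(t)$ and its
 time derivative are bounded by $\ee^{CN}\cE$ in $L^2(\R^d)$ for $\tau/2\le t\le\tau$. Define
 $V(t):=\int_{\tau/2}^t\ee^{(t-s)\Delta}\varphi\nu(s)\,\dd s$. Integration by parts gives
 \begin{equation*}
  V(t)=g(t)-\ee^{(t-\tau/2)\Delta}g(\tau/2)+\int_{\tau/2}^t\ee^{(t-s)\Delta}\bigl(g(s)-g'(s)\bigr)\,\dd s,
 \end{equation*}
 so $\norm{V(t)}\le\ee^{CN}\cE$ for these $t$. The difference $G:=\Phi-V$ solves the heat equation on $\Lambda_{\ell'-1}$ for
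 $t>\tau/2$. We cover $\Lambda_\ell$ by $C\ell^d$ unit cubes and apply Lemma~\ref{lem:classical} to $G$ on each of them. Part~(b)
 of that lemma gives~\eqref{eq:key1}, and part~(a) then gives
 \begin{equation*}
  \norm{\Phi(\tau)}_{\Lambda_\ell}
  \le\ee^{CN}\Bigl(\cE+\cE^\lambda\cN^{1-\lambda}+\norm{\Phi(\tau)}_{S\cap\Lambda_{\ell+R}}^\lambda\cN^{1-\lambda}\Bigr).
 \end{equation*}
 Each of the three terms is covered by~\eqref{eq:young}, and~\eqref{eq:key2} follows after enlarging $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
 Put $q:=1+1/(K+1)$ and, for $k\ge0$,
 \begin{equation*}
  \ell_k:=\ell+kR,\qquad\tau_k:=\frac{T}{2(k+1)^2},\qquad t_k:=T-\sum_{i<k}\tau_i>0,\qquad N_k:=C_1q^k\frac{\ell^\alpha}{T}.
 \end{equation*}
 Here $C_1\ge4$ is chosen, independently of $\ell$ and $T$, such that $N_k\ge\ell_k^\alpha/\tau_k$ for all $k$. For $\Phi\in\cX$ let
 \begin{equation*}
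  A_k:=\norm{\Phi}_{(t_k,T)\times\Lambda_{\ell_k}}\quad\text{ and }\quad O_k:=\norm{\Phi}_{(0,T)\times(S\cap\Lambda_{\ell_k})}.
 \end{equation*}
 After a translation in time,~\eqref{eq:key1} gives $\norm{\Phi(T)}_{\Lambda_\ell}\le\ee^{KN_0}A_1$. For $k\ge1$ we
 use~\eqref{eq:key2} on the intervals $(t-\tau_k,t)$ and take the $L^2$-norm over $t\in(t_k,T)$. This gives
 \begin{equation*}
  A_k\le2\ee^{KN_k}O_{k+1}+\ee^{-N_k}A_{k+1}.
 \end{equation*}
 The sequence $(A_k)_k$ is bounded, and $\sum_{i=1}^{k-1}N_i=(K+1)(N_k-N_1)$. Iteration therefore yields
 \begin{equation*}
  A_1\le2\ee^{(K+1)N_1}\sum_{k\ge1}\ee^{-N_k}O_{k+1}.
 \end{equation*}
 Define $\rho\ge0$ by $\rho^2:=\chi_S\sum_{k\ge1}\ee^{-N_k}\chi_{\Lambda_{\ell_{k+1}}}$. By the Cauchy--Schwarz inequality we arrive
 at the observability estimate
 \begin{equation*}
  \norm{\Phi(T)}_{\Lambda_\ell}\le\ee^{C\ell^\alpha/T}\norm{\rho\Phi}_{(0,T)\times\R^d}\quad\text{ for all }\quad\Phi\in\cX.
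 \end{equation*}

 Let $u_0\in L^2(\Lambda_\ell)$. By Riesz' theorem, there is a unique $g$ in the closure of $\rho\cX$ in $L^2((0,T)\times\R^d)$ with
 $\iint g\rho\Phi=-\int u_0\Phi(T)$ for all $\Phi\in\cX$. It depends linearly on $u_0$, and
 $\norm{g}\le\ee^{C\ell^\alpha/T}\norm{u_0}$. Set $f(t):=\rho\,g(T-t)$. Taking $\Phi(t)=P_L(t)v$, where $L\in\cL$ and $v$ runs
 through the eigenfunctions of $\Delta_L$, we see that $f$ satisfies~\eqref{eq:null}. Moreover, $\rho\le C$. Outside
 $\Lambda_{\ell+r}$ only the indices $k>r/R-1$ contribute to $\rho$, so that $\rho\le C\exp(-q^{r/R})$ there. This proves~(a).

 For~(b), apply~(a) to the restrictions of $u_0$ to $\Lambda_\ell\setminus\Lambda_{\ell-1}$, $\ell\in\N$, and add the controls. The
 $\ell$-th piece has norm at most $\exp(-\mu2^{-\alpha}(\ell-1)^\alpha)\norm{u_0}_{\cH_{\alpha,\mu}}$. The series therefore converges
 absolutely if $\mu T$ is large enough, and~\eqref{eq:null} passes to the limit.
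\end{proof}

\section{Obstructions and proofs of Theorems~\ref{thm:sharp} and~\ref{thm:obstruction}}\label{sec:lower}

We use the Gaussian estimate from~\cite[Lemma~3.1 and Remark~3.2]{SV} in the following form. There are $C,c>0$, depending only on
$d$, such that for open $\Gamma\subset\R^d$, $L,t>0$, and $v\in L^2(\Gamma\cap\Lambda_{L/2})$ the Dirichlet semigroups satisfy
\begin{equation}\label{eq:gauss}
 \norm{\ee^{t\Delta_\Gamma}v-\ee^{t\Delta_{\Gamma\cap\Lambda_L}}v}\le C\ee^{-cL^2/t}\norm{v}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
 Let $L\in\cL$ be large and as in the hypothesis. In case~(a) put $x_L:=(L/2,0)$. The constants $c$ below depend only on $d$ and
 $\delta$, while those hidden in $\lesssim$ may also depend on $T$. We shall construct $v\in L^2(\R^d)$ and $\sigma_L>0$ such that
 $\Phi_L(t):=(P_\infty(t)-P_L(t))v$ satisfies
 \begin{equation}\label{eq:goal}
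  \norm{\Phi_L}_{(0,T)\times S}\lesssim\sigma_L\quad\text{ and }\quad\norm{\Phi_L(T)}_{B(x_L,1)}\gtrsim\ee^{cL^\alpha/T}\sigma_L.
 \end{equation}
 This suffices. Indeed, if $f$ is a common null-control for $u_0$, then~\eqref{eq:null} holds for $L$ and, by~\eqref{eq:SV}, for
 $\infty$. Hence $\abs{\int u_0\Phi_L(T)}\lesssim\sigma_L\norm{f}$. On the other hand, the functionals
 $u_0\mapsto\sigma_L^{-1}\int u_0\Phi_L(T)$ on $\cH_{\alpha,\mu}$ have norms $\gtrsim\exp(cL^\alpha/T-\mu(\sqrt dL)^\alpha)$. These
 are unbounded if $\mu T$ is small, and the Banach--Steinhaus theorem proves the claim.

 \emph{Step 1: a family of test functions.} Write $x=x_L+(r,x')$, and let $n:=\lfloor\kappa L^2/T\rfloor$ with a small
 $\kappa=\kappa(d)$. Given a polynomial $p(\xi)=\sum_{i=0}^np_i\xi^i$ with $\abs{p_i}\le3^n$, define
 \begin{equation*}
  v_1(r):=\frac{\abs{r}}2\sum_{i=0}^np_i\ee^i\chi_{(iT,(i+1)T)}(r^2/4)\quad\text{ for }\quad r<0,
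 \end{equation*}
 and $v_1(r):=0$ for $r\ge0$. Then $\norm{v_1}\lesssim\ee^{3n}$, and $v_1$ is supported in $(-L/8,0]$ for small $\kappa$. Let $U$
 solve the heat equation on $\R$ with $U(0)=v_1$. Using $r^2/4$ as the variable of integration, one computes
 \begin{equation*}
  g(t):=U(t,0)=\sqrt{t/(4\pi)}\,\bigl(1-\ee^{-T/t}\bigr)\,p(\ee^{1-T/t}).
 \end{equation*}
 For $r>0$ we have $U(t,r)=\int_0^tg(t-s)k_r(s)\,\dd s$ with $k_r(s):=r(4\pi s^3)^{-1/2}\ee^{-r^2/(4s)}$. Recall that
 \begin{equation}\label{eq:kernel}
  \int_0^\tau k_r(s)\,\dd s=\erfc\Bigl(\frac{r}{2\sqrt\tau}\Bigr)\le\ee^{-r^2/(4\tau)},\qquad
  \int_0^\infty\ee^{-\omega s}k_r(s)\,\dd s=\ee^{-\sqrt\omega\,r}.
 \end{equation}
 Given a probability measure $m$ on $\{y\in\R^{d-1}\mid\abs{y}^2\le4nT\}$, put
 \begin{equation*}
  Y(t,x'):=\Bigl(\frac{2T}{T+t}\Bigr)^{\frac{d-1}2}\ee^{-\frac{\abs{x'}^2}{4(T+t)}}
  \int\exp\Bigl(\frac{\ii x'\cdot y}{2(T+t)}+\frac{\abs{y}^2(T-t)}{8T(T+t)}\Bigr)\,\dd m(y).
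 \end{equation*}
 This is a superposition of heat kernels at time $T+t$ centred at the points $\ii y$, so it solves the heat equation. With
 $\omega:=n/T$ we have
 \begin{equation}\label{eq:Y}
  \abs{Y(t,x')}\lesssim\ee^{\omega(T-t)/2-\abs{x'}^2/(8T)}\quad\text{ for }\quad0\le t\le T.
 \end{equation}

 Let $v(x):=v_1(r)Y(0,x')$, and let $P_H$ be the Dirichlet semigroup of the half-space $H=\{r<0\}$. By odd reflection,
 \begin{equation*}
  \Psi(t,x):=\bigl((P_\infty(t)-P_H(t))v\bigr)(x)=U(t,\abs{r})\,Y(t,x').
 \end{equation*}
 The sets $H$ and $\Lambda_L$ have the same intersection with $x_L+\Lambda_{L/2}$. We apply~\eqref{eq:gauss} for each of them to
 the part of $v$ in $x_L+\Lambda_{L/4}$, and we bound the norm of the remaining part by~\eqref{eq:Y}. For some $c_0=c_0(d)>0$ and
 $\kappa\le c_0/5$, this gives
 \begin{equation*}
  \norm{\Phi_L(t)-\Psi(t)}\lesssim\ee^{4n-c_0L^2/T}\le\ee^{-n}\quad\text{ for }\quad0<t\le T.
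 \end{equation*}
 Our choices of $\sigma_L$ will satisfy $\ee^{-n}=o(\sigma_L)$. It thus remains to establish~\eqref{eq:goal} for $\Psi$.

 \emph{Step 2: case \textup{(a)}.} Let $m$ be the Dirac measure at $0$, so that $Y\lesssim\ee^{-\abs{x'}^2/(8T)}$. Put
 $\tau:=\kappa_1TL^{-4/3}$ and $A:=n\sqrt{\tau/T}$. For a small $\kappa_1=\kappa_1(d,\delta)$ we have
 \begin{equation*}
  cL^{4/3}/T\le A\le\delta^2/(24\tau).
 \end{equation*}
 Choose $p(\xi):=\mathsf T_n(\xi\,\ee^{\tau/(T-\tau)})$ with the Chebyshev polynomial $\mathsf T_n$. The coefficients of
 $\mathsf T_n$ are bounded by $(1+\sqrt2)^n$, so $p$ is admissible for large $L$. Now $p(\ee^{1-T/t})=\mathsf T_n(\ee^s)$ with
 $s=T/(T-\tau)-T/t$. We have $\abs{\mathsf T_n}\le1$ on $[0,1]$, and
 $\frac12\ee^{n\sqrt{2s}}\le\mathsf T_n(\ee^s)\le\ee^{2n\sqrt s}$ for small $s\ge0$. Hence
 \begin{equation*}
  \abs{g}\lesssim1\ \text{ on }(0,T-\tau),\qquad0\le g\lesssim\ee^{3A}\ \text{ on }(T-\tau,T),\qquad
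  g\gtrsim\ee^A\ \text{ on }(T-\tau/2,T).
 \end{equation*}
 By~\eqref{eq:kernel}, $\abs{U(t,r)}\lesssim\ee^{-r^2/(4T)}+\ee^{3A-r^2/(4\tau)}$ for $r>0$, and this is
 $\lesssim\ee^{-r^2/(8T)}$ for $r\ge\delta$. Points of $S$ with $\abs{r}<\delta$ have $\abs{x'}\ge L/2$, and there the Gaussian
 factor $Y$ outweighs $\ee^{3A}$. Thus $\norm{\Psi}_{(0,T)\times S}\lesssim1$. Again by~\eqref{eq:kernel}, $U(T,r)\gtrsim\ee^A$ for
 $0<r\le\sqrt\tau$ if $L$ is large. This proves~\eqref{eq:goal} with $\sigma_L=1$.

 \emph{Step 3: case \textup{(b)}.} Choose $p(\xi):=\xi^n$. Then $0\le g(t)\lesssim\ee^{-\omega(T-t)}$, and $g\gtrsim1$ on
 $(T-1/\omega,T)$. By~\eqref{eq:kernel},
 \begin{equation*}
  0\le U(t,r)\lesssim\ee^{-\omega(T-t)-\sqrt\omega\,r}\ \text{ for }r>0,\qquad U(T,r)\gtrsim1\ \text{ for }0<r\le\omega^{-1/2}.
 \end{equation*}
 Let $m$ have a density proportional to $\ee^{-\abs{y}^2/(TL)}$ on $\abs{y}^2\le4nT$. If $T-t\le T/L$, the integral in $Y$ is the
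 Fourier transform of a truncated Gaussian $\ee^{-\beta\abs{y}^2}$ with $7/8\le\beta TL\le1$. Comparison with the full Gaussian
 bounds it by a constant times $\ee^{-\abs{x'}^2L/(64T)}+\ee^{-n/L}$. If $T-t>T/L$, we use~\eqref{eq:Y} and
 $\ee^{-\omega(T-t)/2}\le\ee^{-n/(2L)}$. Altogether,
 \begin{equation*}
  \ee^{-\omega(T-t)}\abs{Y(t,x')}\lesssim\ee^{-cL/T-\abs{x'}^2/(8T)}\quad\text{ for }\quad\abs{x'}\ge\delta/2,\ 0\le t\le T.
 \end{equation*}
 On $S$ we have $\abs{x'}\ge\delta/2$ or $\abs{r}\ge\delta/2$, and $\sqrt\omega\ge cL/T$. Together with~\eqref{eq:Y}, this gives
 $\norm{\Psi}_{(0,T)\times S}\lesssim\ee^{-cL/T}=:\sigma_L$. Finally, for $\abs{x'}\le\omega^{-1/2}$ the phase in $Y(T,x')$ has
 modulus at most $1/2$, so $\abs{Y(T,x')}\gtrsim1$. Hence $\norm{\Psi(T)}_{B(x_L,1)}\gtrsim L^{-d/2}$, and~\eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
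 (a) Suppose that $f$ is a null-control with the stated decay, where $C=\sqrt d\,\beta$, and let $u$ be the solution on $\R^d$.
 After a rotation, the cylinder points in the direction of increasing $x_1$, and $\norm{f}_{\{x_1>s\}}=O(\exp(-\ee^{2\beta s}))$.
 Summing over unit slabs, we find that $\norm{\ee^{\eta x_1}f}\le\exp(\eta\log\eta/(2\beta)+O(\eta))$ as $\eta\to\infty$.

 We transfer this decay to $u$ by a device known from unique continuation for Schr\"odinger equations~\cite{KPV}. By Duhamel's
 formula, $\ee^{\eta x_1}u$ belongs to $C([0,T],L^2(\R^d))$. Its Fourier transform solves a scalar equation
 $(\partial_t+\abs{\xi}^2-\eta^2+2\ii\eta\xi_1)\hat v=\hat h$ with $h=\ee^{\eta x_1}f$, and it vanishes at $t=T$. We integrate
 forward from $0$ if $\abs{\xi}\ge\eta$, and backward from $T$ otherwise. This gives
 \begin{equation*}
  \norm{\ee^{\eta x_1}u(t)}\le\norm{\ee^{\eta x_1}u_0}+\sqrt T\,\norm{\ee^{\eta x_1}f}.
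 \end{equation*}
 With $\eta=\ee^{\beta s}$ we conclude that $\norm{u(t)}_{\{x_1>s\}}\le\exp(-\ee^{\beta s})$ for large $s$.

 Fix $t\in(0,T)$. Let $Q_0,Q_1,\dots$ be cubes of side $\sigma:=\delta/(12d)$ centred on the axis of the cylinder, starting at
 distance $\delta$ from its base, each shifted by $\sigma/2$ against the previous one. In $\Omega$ the function $u$ solves the
 homogeneous heat equation. Lemma~\ref{lem:classical}, with part~(a) rescaled and applied to the subset $Q_k\cap Q_{k+1}$ of $Q_k$,
 yields $\norm{u(t)}_{Q_k}\le B\norm{u(t)}_{Q_{k+1}}^\lambda$ with $\lambda=\lambda(d)\in(0,1)$ and $B\ge1$ independent of $k$. Hence
 \begin{equation*}
  \norm{u(t)}_{Q_0}\le B^{1/(1-\lambda)}\norm{u(t)}_{Q_k}^{\lambda^k}.
 \end{equation*}
 If $\beta$ is so large that $\lambda\ee^{\beta\sigma/2}>1$, the right-hand side tends to zero. By analyticity, $u(t)$ then vanishes
 on $\Omega$. Letting $t\searrow0$ contradicts $\norm{u_0}_\Omega\neq0$.

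 (b) Let $f$ be a common null-control along an infinite subset of $[L',L'']$. Then so is $\tilde f:=\chi_{\Lambda_{L'}}f$. For
 $k\in\N^d$ and $L>0$ put $v_{k,L}(x):=\prod_i\sin(\pi k_i(x_i/L+1/2))$ and
 \begin{equation*}
  F_k(L):=\int u_0v_{k,L}+\int_0^T\ee^{\pi^2\abs{k}^2t/L^2}\int\tilde f(t)v_{k,L}\,\dd t.
 \end{equation*}
 For $L\ge L'$, the function $\tilde f$ is a null-control on $\Lambda_L$ if and only if all $F_k(L)$ vanish. Each $F_k$ is real
 analytic on $(0,\infty)$ and has infinitely many zeros in $[L',L'']$, so it vanishes identically. By~\eqref{eq:SV}, $\tilde f$ is a
 compactly supported null-control on $\R^d$, which contradicts~(a).
\end{proof}

\appendix

\section{Estimates for analytic functions}\label{sec:analytic}

The first lemma collects two known facts.

\begin{lemma}\label{lem:classical}
 \begin{enumerate}
  \item For $\gamma>0$ there are $C$ and $\lambda\in(0,1)$, depending only on $d$ and $\gamma$, with the following property. If $F$
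        is holomorphic with $\abs{F}\le B$ on $\{z\in\CC^d\mid\abs{z}\le3d\}$, and $E\subset\Lambda_1$ has measure at least
        $\gamma$, then $\sup_{\Lambda_1}\abs{F}\le C\norm{F}_E^\lambda B^{1-\lambda}$.
  \item Let $\rho>0$ and $0<\tau\le1$, and let $G$ solve the heat equation near $(\tau/2,\tau]\times B(0,4\rho)$. Then $G(\tau)$
        extends holomorphically to $\abs{z}\le\rho$, and there
        $\abs{G(\tau,z)}\le\ee^{C/\tau}\norm{G}_{(\tau/2,\tau)\times B(0,4\rho)}$ with $C=C(d,\rho)$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 Part~(a) is Vessella's estimate~\cite{Ve}, see also~\cite[Theorem~4]{AEWZ}, combined with Cauchy's inequalities.

 For~(b), take a cutoff $\varphi$ which equals $1$ on $[3\tau/4,\tau]\times B(0,3\rho)$ and vanishes near $s=\tau/2$ and near
 $\abs{y}=4\rho$. Apply Duhamel's formula to $\varphi G$ and integrate by parts. This expresses $G(\tau,z)$ as an integral of
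 $G(s,y)$ against derivatives of $\varphi$ times the heat kernel at $(\tau-s,z-y)$ or its gradient. Where the integrand is nonzero,
 either $\tau-s\ge\tau/4$, or $\abs{y}\ge3\rho$ and hence $\Re\sum_i(z_i-y_i)^2\ge3\rho^2$ for $\abs{z}\le\rho$. In both cases the
 kernel and its gradient are holomorphic in $z$ and bounded by $\ee^{C/\tau}$.
\end{proof}

The second lemma is a form of Bernstein's approximation argument adapted to the weak norm~\eqref{eq:weak}. For a bounded open
interval $I$ and $\varrho\ge1$, let $E(I,\varrho)\subset\CC$ be the closed filled ellipse with foci at the endpoints of $I$ and
semi-major axis $\abs{I}(\varrho+\varrho^{-1})/4$. For $I=(t-h,t)$ and $0\le\omega\le1$ one has
\begin{equation}\label{eq:discs}
 \{\abs{\zeta-t}\le\omega^2h/4\}\subset E(I,4^\omega)\subset\{\abs{\zeta-t}\le2h\}.
\end{equation}
Indeed, the least and greatest distances from a focus to the boundary of the ellipse are $\frac h2(\cosh(\omega\log4)\mp1)$.

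\begin{lemma}
 Let $\varrho_1,\dots,\varrho_d>1$, and let $I=I_1\times\dots\times I_d$ be an open box with sides in $[\sigma,1]$. Put
 $E^\omega:=\prod_iE(I_i,\varrho_i^\omega)$. There is $C$, depending only on $d$ and the $\varrho_i$, such that every entire $F$ with
 $\abs{F}\le B$ on $E^1$ satisfies
 \begin{equation}\label{eq:poly}
  \sup_{E^\omega}\abs{F}\le C(n/\sigma)^C\ee^{\omega n}\bigl([F]_I+\ee^{-n}B\bigr)
 \end{equation}
 for all real $n\ge1$ and $0\le\omega\le1/2$. In particular,
 \begin{equation}\label{eq:hoelder}
  \sup_{E^{1/2}}\abs{F}\le C\sigma^{-C}[F]_I^{1/4}B^{3/4}.
 \end{equation}
\end{lemma}

\begin{proof}
 An affine change of variables increases $[F]_I$ by a factor at most $C\sigma^{-d-2}$ and reduces the claim to $I=(-1,1)^d$. Expand
 $F=\sum_ka_k\mathsf T_k$ in products of Chebyshev polynomials, $k\in\N_0^d$, and write $\varrho^k=\prod_i\varrho_i^{k_i}$. The
 classical bounds are $\abs{a_k}\le2^dB/\varrho^k$ and $\abs{\mathsf T_k}\le(\varrho^k)^\omega$ on $E^\omega$. The partial sum $p$
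 over $\varrho^k\le\ee^n$ therefore has degree at most $Cn$ and satisfies
 \begin{equation*}
  \sup_{E^\omega}\abs{F-p}\le Cn^d\ee^{-(1-\omega)n}B.
 \end{equation*}
 For $\omega=0$ this gives $[p]_I\le[F]_I+Cn^d\ee^{-n}B$.

 Let $\abs{p}$ attain its maximum over $\overline I$ at $x_0$. By Markov's inequality, $\abs{p-p(x_0)}\le\abs{p(x_0)}/2$ on a cube
 of side $cn^{-2}$ in $I$. Testing $p$ against a nonnegative bump function on that cube shows that $\abs{p(x_0)}\le Cn^C[p]_I$. The
 Chebyshev coefficients of $p$ are bounded by $2^d\abs{p(x_0)}$, so $\abs{p}\le Cn^C\ee^{\omega n}[p]_I$ on $E^\omega$. This
 proves~\eqref{eq:poly}.

 For~\eqref{eq:hoelder} we may assume $[F]_I>0$. We use $n^C\le C'\ee^{n/4}$ and choose $n=1+\log(2^dB/[F]_I)\ge1$.
\end{proof}

\end{document}
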